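# Fast Rates for the Sample Average Approximation of Minimax Optimal Control Problems with Log-Concave Additive Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how many scenarios are needed to minimize the expected peak of a running cost along a linear control system. The system matrices are deterministic. The initial state and the forcing are random, with a log-concave law of possibly infinite dimension. Suppose that the running cost is a convex nondecreasing function of a convex polyhedral function of the state, and that the response to the disturbance is uniformly bounded in a Hölder class $C^\beta$ with $\beta>1$. We prove that the sample average control built from $M$ scenarios is then optimal up to $O(1/M)$, the square of the Monte Carlo rate. No control cost, growth condition or uniqueness is assumed. For uniformly Lipschitz data, an Euler step $h$ adds $O(h)$. For polyhedral costs and $0\le\beta<1$ the rate is $M^{-(2-\beta)/(3-2\beta)}$. For bounded Lipschitz costs that are jointly convex in the state and the uncertainty it is $M^{-2/3}$. In the worst case no method improves these exponents, and none beats the Monte Carlo rate if log-concavity or additivity is dropped. The upper bounds follow from a general theorem on jointly convex stochastic programs.

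**Keywords** Minimax control problems · Sample average approximation · Log-concave measures · Prékopa–Leindler inequality · Sample complexity

**Mathematics Subject Classification (2020)** 49K35 · 49M25 · 90C15 · 62C20

## 1 Introduction

This work concerns a linear system with uncertain data, steered by one open-loop control that is common to all scenarios. The criterion is the expectation of the maximum over time of a running cost. In computations the expectation is replaced by an average over $M$ independent scenarios, and we ask how far from optimal the resulting control is.

Aragone, Gianatti, Lotito and Parente [1] introduced this scheme for minimax problems, building on the treatment of Mayer costs in [15]. They proved consistency by epi-convergence and noted that their arguments give no error estimate [1, Remark 18]. They also pointed to the large samples that may be needed as a drawback requiring further study [1, Section 7].

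Quantitative results have since been obtained for smooth costs. Melnikov and Milz [12] prove the rate $M^{-1/2}$ for values and criticality measures, with a strongly convex control cost. Javeed and Milz [9] obtain a limit theorem for the values without a control cost. As in finite dimension [20], the limit is an infimum of Gaussian variables over the set of solutions. Aronna, Machado and Sierra [2] identify the limit law of the minimizers and the bias of the value, using a Tikhonov term and second order conditions. The bounds of order $1/M$ on the suboptimality that we know of rely on strong convexity or on a growth condition, see for instance [13, 19]. For finite dimensional recourse problems, Schultz [18] derived strong convexity from a lower bound on the density. The problem of [1] is nonsmooth, infinite dimensional and has no control cost, so these results do not apply to it.

We show that the unmodified scheme is nevertheless much faster than Monte Carlo when the uncertainty is additive and log-concave. The table gives the order of the expected suboptimality, with $\gamma=(2-\beta)/(3-2\beta)$. The lower bounds are worst-case bounds over each class and apply to every method that uses $M$ scenarios.

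| Running cost | Response to the disturbance | Upper bound | Lower bound |
|---|---|---|---|
| convex nondecreasing function of a polyhedral function | bounded in $C^\beta$, $\beta>1$ | $1/M$ | $1/M$ |
| polyhedral | bounded, uniformly Lipschitz | $(\log M)^2/M$ | $1/M$ |
| polyhedral | bounded in $C^\beta$, $0\le\beta<1$ | $M^{-\gamma}$ | $M^{-\gamma}/\log M$ |
| jointly convex, bounded, Lipschitz in the state | continuous | $M^{-2/3}$ | $M^{-2/3}/\log M$ |

The first line is the main result (Theorem 19). For a cost with $q$ affine pieces the bound is $C_\beta qW/M$, where $W$ bounds the Hölder norm of the disturbance in each piece. No other feature of the system or of the control set enters. Thus $O(\varepsilon^{-1})$ scenarios give accuracy $\varepsilon$, where the Monte Carlo rate asks for $O(\varepsilon^{-2})$. In all four cases the sample value is asymptotically Gaussian, even if the optimal control is not unique.

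The proof starts from the convexity of the cost in the pair (control, scenario). The Prékopa–Leindler inequality then bounds the variance of a difference of costs by the convexity gap of the mean cost. This mechanism comes from optimal transport. Delalande and Mérigot [7] proved such a variance inequality for Kantorovich potentials, and proofs by the Prékopa–Leindler inequality appear in [11, 14]. Letrouit and Mérigot [11] sum it over convex pieces of a domain, and Ruan [17] uses log-concavity on the cells of a semi-discrete problem. For fast statistical rates for potentials, see [8]. Our Lemma 8 is a version of this inequality, and the passage from variance bounds to fast rates is a standard principle [3].

A global variance bound and an entropy of order $\delta^{-p}$ lead in the usual way to the rate $M^{-2/(2+p)}$, which falls short of $1/M$. Our new step is to use the inequality at every scale $\delta$, on convex cells where the cost is affine up to $\delta$. On these cells it improves by the factor $\delta$. Consequently, controls that are $r$-optimal and close at scale $\delta$ are described by finitely many parameters up to an error $\sqrt{\delta r}$. For smooth disturbances the number of parameters is $O(\delta^{-p})$ with $p<1$, and the contributions of all scales are summable. The resulting Theorem 12 holds for general jointly convex stochastic programs.

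The setting of [1] also allows random system matrices. Our control theorems exclude them, and Theorem 24 shows that they would be false in that generality. For unbounded disturbances, such as Gaussian ones, we treat polyhedral costs and lose a factor $\log M$. We do not determine the exact logarithmic factors in the last three lines of the table.

Section 2 collects the tools, and Section 3 states the problems and assumptions. Section 4 proves the general error bound. Section 5 derives the rates for the control problems, and Section 6 proves the lower bounds.

## 2 Preliminaries

The letters $C$ and $c$ denote positive constants that may change from line to line. We write $\operatorname{osc}_K\varphi=\sup_K\varphi-\inf_K\varphi$, and omit $K$ when it is the whole domain.

**Definition 1** A Borel probability measure $\mathbb P$ on a separable Banach space $E$ is *log-concave* if
$$\mathbb P((1-s)K_0+sK_1)\ge\mathbb P(K_0)^{1-s}\,\mathbb P(K_1)^s$$
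for all compact sets $K_0,K_1$ and all $s\in(0,1)$.

Gaussian measures and finite dimensional measures with log-concave densities are examples. The class is stable under continuous affine maps and under conditioning on convex Borel sets of positive measure. Borell's lemma states that a measurable seminorm that is finite almost surely has an exponentially decaying tail. See [4, 16] for these facts.

**Theorem 2** (Prékopa–Leindler) *Let $\mathbb P$ be log-concave. Let $\varphi_0,\varphi_1,\varphi$ be bounded nonnegative Borel functions with $\varphi(\frac{\omega+\omega'}2)^2\ge\varphi_0(\omega)\varphi_1(\omega')$ for all $\omega,\omega'$. Then $(\mathbb E\varphi)^2\ge\mathbb E\varphi_0\,\mathbb E\varphi_1$.*

This form follows from the inequality on the real line [16], applied to $s\mapsto e^s\mathbb P(\varphi>e^s)$ and its two analogues.

**Theorem 3** (Bernstein, Hoeffding; see [5, Chapter 2]) *Let $\bar X$ be the mean of $M$ independent copies of a bounded variable $X$, and let $x>0$. Each of the inequalities*
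$$|\bar X-\mathbb EX|\le\sqrt{\frac{2x\,\mathbb EX^2}{M}}+\frac{x\operatorname{osc}X}{M},\qquad |\bar X-\mathbb EX|\le\sqrt{\frac xM}\,\operatorname{osc}X$$
*holds with probability at least $1-2e^{-x}$.*

**Theorem 4** (Assouad; see [21, Section 2.4 and Theorem 2.12]) *Let $\mathbb P_\tau$, $\tau\in\{-1,1\}^n$, be probability measures. Suppose that the squared Hellinger distance $\int(\sqrt{d\mathbb P_\tau}-\sqrt{d\mathbb P_{\tau'}})^2$ is at most $1/(4M)$ whenever $\tau$ and $\tau'$ differ in one coordinate. Then every estimator $\hat\tau$ based on $M$ independent draws satisfies*
$$\max_\tau\mathbb E_\tau\#\{k:\hat\tau_k\ne\tau_k\}\ge n/4.$$

We also use two covering estimates [10]. A ball of radius $R$ in $\mathbb R^n$ is covered by at most $(1+2R/\varepsilon)^n$ balls of radius $\varepsilon$. The $L$-Lipschitz curves $[0,T]\to\mathbb R^d$ with a given initial point are covered by at most $\exp(C_dLT/\varepsilon)$ uniform balls of radius $\varepsilon$.

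## 3 Minimax Optimal Control Problems

In this section we define the problem and its two approximations, and fix the assumptions.

### 3.1 Uncertain Minimax Optimal Control Problem

Consider the system
$$\dot y(t,\omega)=A(t)y(t,\omega)+B(t)u(t)+g(t,\omega),\qquad y(0,\omega)=x_0+g_0(\omega),\tag{1}$$
with state in $\mathbb R^d$. The set $\mathcal U$ of controls consists of the measurable maps $u:[0,T]\to U\subset\mathbb R^m$. The solution splits as
$$y_u(t,\omega)=x_u(t)+w(t,\omega),\tag{2}$$
where $x_u$ solves (1) with $g=0$ and $g_0=0$, and $w$ is the response to the disturbance. Except for the time discretization we use only (2), which also allows rough forcing. Set
$$F(u,\omega)=\max_{t\in[0,T]}f(t,y_u(t,\omega),\omega),\qquad J(u)=\mathbb E\,F(u,\cdot).$$
The problem is
$$V=\min_{u\in\mathcal U}J(u).\tag{$P$}$$

For $v:[0,T]\to\mathbb R$ let $[v]_\beta=\sup_{s\ne t}|v(t)-v(s)|/|t-s|^\beta$, and
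$$\|v\|_\beta=\begin{cases}\max\{\sup|v|,\ T^\beta[v]_\beta\},&0\le\beta\le1,\\ \max\{\sup|v|,\ T\sup|\dot v|,\ T^\beta[\dot v]_{\beta-1}\},&1<\beta\le2.\end{cases}$$
The first two assumptions below are in force in Sections 3 and 5.

**(A.1)** The matrices $A$ and $B$ are deterministic, bounded and measurable. The set $U$ is nonempty, compact and convex.

**(A.2)** The law $\mathbb P$ of $\omega$ is log-concave on a separable Banach space $E$ and is carried by a closed convex set $\Omega$. The map $\omega\mapsto w(\cdot,\omega)$ is continuous and affine from $E$ to $C([0,T];\mathbb R^d)$.

We consider two classes of costs.

**(A.3)** The function $f$ is continuous, and convex in $(y,\omega)$. There are constants $M_f,L_f>0$ such that, for all $u,v\in\mathcal U$, $t\in[0,T]$ and $\omega\in\Omega$,
$$|f(t,y_u(t,\omega),\omega)|\le M_f,\qquad |f(t,y_u(t,\omega),\omega)-f(t,y_v(t,\omega),\omega)|\le L_f|x_u(t)-x_v(t)|.$$

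**(A.4)** The cost has the form
$$f(y)=\psi\Big(\max_{1\le i\le q}\big(\langle c_i,y\rangle+b_i\big)\Big),\tag{3}$$
with $\psi:\mathbb R\to\mathbb R$ convex and nondecreasing. There are $\beta\in[0,2]$ and $W>0$ such that $w_i=\langle c_i,w\rangle$ satisfies $\|w_i(\cdot,\omega)\|_\beta\le W$ for all $i$ and all $\omega\in\Omega$.

We call the cost (3) *polyhedral* when $\psi$ is the identity.

**Remark 5** Assumption (A.2) holds if $\omega=(g_0,g)$ has a log-concave law on $\mathbb R^d\times C([0,T];\mathbb R^d)$. The law may be degenerate and may have any correlation in time. Assumption (A.4) implies (A.3). It covers the powers $\|y\|^s$, $s\ge1$, of polyhedral seminorms. In particular it covers the costs $y$ and $y_1^2$ used in [1, Section 7], although the dynamics of those examples have random matrices.

**Lemma 6** *Under (A.3), the function $F$ is convex on $\mathcal U\times\Omega$, continuous in $\omega$, and*
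$$|F(u,\omega)-F(v,\omega)|\le L_f\sup_t|x_u(t)-x_v(t)|.\tag{4}$$
*The mean of $F(u,\cdot)$ under any Borel probability measure on $\Omega$ attains its minimum on $\mathcal U$.*

*Proof* For each $t$, the map $(u,\omega)\mapsto(y_u(t,\omega),\omega)$ is affine, so $F$ is a maximum of convex functions. Continuity and (4) follow from (A.2) and (A.3). The curves $x_u$ are uniformly Lipschitz and $\mathcal U$ is weakly compact in $L^2$. Hence $\{x_u:u\in\mathcal U\}$ is compact in the uniform norm, and (4) gives existence. □

### 3.2 Sample Average Approximation

Let $\omega_1,\dots,\omega_M$ be independent with law $\mathbb P$. The sample average problem is
$$V_M=\min_{u\in\mathcal U}J_M(u),\qquad J_M(u)=\frac1M\sum_{i=1}^MF(u,\omega_i).\tag{$P_M$}$$
Fix a solution $u^*$ of $(P)$. For a tolerance $\eta\ge0$ we study
$$\mathcal E_M(\eta)=\sup\{J(u)-V:\ J_M(u)\le V_M+\eta\},\qquad \mathcal B_M=J_M(u^*)-V_M .$$
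The first quantity is the suboptimality of the worst $\eta$-solution of $(P_M)$, and we write $\mathcal E_M=\mathcal E_M(0)$. The second is nonnegative, and its mean is the bias $V-\mathbb EV_M$. Expectations of suprema may be read as outer expectations.

### 3.3 Discrete Time Approximation

Let $h=T/N$, and let $\mathcal U^h$ be the set of controls that are constant on each interval $[nh,(n+1)h)$. For $u\in\mathcal U^h$, let $y_u^n(\omega)$ be the explicit Euler iterates of (1). The discrete problem of [1] is
$$\min_{u\in\mathcal U^h}J_M^h(u),\qquad J_M^h(u)=\frac1M\sum_{i=1}^M\max_{0\le n\le N}f(y_u^n(\omega_i)).\tag{$P_M^h$}$$
For this problem we assume the following.

**(A.5)** The state is given by (1) and the cost by (3). The matrices $A$ and $B$ are Lipschitz. Uniformly in $\omega\in\Omega$, the functions $g_0$ and $g$ are bounded and $g$ is Lipschitz in $t$.

Since $\dot w=Aw+g$, this implies (A.4) with $\beta=2$.

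**Lemma 7** *Under (A.5), every solution $\hat u^h$ of $(P_M^h)$ satisfies $J_M(\hat u^h)\le V_M+Ch$, where $C$ does not depend on $h$, $M$ or the sample.*

*Proof* The Euler estimate [1, Lemma 15] gives $\max_n|y_u(nh,\omega)-y_u^n(\omega)|\le Ch$ for $u\in\mathcal U^h$. Its constant depends only on $T$, $U$ and the bounds and Lipschitz constants of the data, so here it is uniform in $\omega$. The states are uniformly bounded and Lipschitz in time, and $f$ is Lipschitz on bounded sets. Thus $|J_M-J_M^h|\le Ch$ on $\mathcal U^h$.

Let $u$ solve $(P_M)$, and let $\bar u\in\mathcal U^h$ be its average on each interval of the grid. In $\int_0^tB(u-\bar u)\,ds$, each complete interval contributes $O(h^2)$ and the last one contributes $O(h)$. By Grönwall's lemma, $\sup|x_u-x_{\bar u}|\le Ch$. Therefore
$$J_M(\hat u^h)\le J_M^h(\hat u^h)+Ch\le J_M^h(\bar u)+Ch\le J_M(u)+Ch.\qquad\square$$

## 4 Jointly Convex Stochastic Programs

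In this section we leave the dynamics aside and use only the following hypothesis. The notation of Section 3.2 is kept, with $V_M$ defined as an infimum. All constants $C$ are absolute.

**(H)** The set $\mathcal U$ is a convex subset of a vector space, and $\mathbb P$ is log-concave and carried by a closed convex set $\Omega$. The function $F:\mathcal U\times\Omega\to\mathbb R$ is convex, Borel in $\omega$, and continuous in $u$ along segments. There is $\Lambda>0$ with $\operatorname{osc}F(u,\cdot)\le\Lambda$ for all $u$. The function $J$ has a minimizer $u^*$.

By dominated convergence, $J$ is continuous along segments. We use the sublevel sets $\mathcal U_r=\{u:J(u)\le V+r\}$ and the pseudometrics
$$\rho(u,v)=\operatorname{osc}\big(F(u,\cdot)-F(v,\cdot)\big),\qquad\sigma(u,v)=\|F(u,\cdot)-F(v,\cdot)\|_{L^2(\mathbb P)}.$$

### 4.1 A Variance Inequality

We write $\mathbb E_K$ and $\operatorname{Var}_K$ for the mean and variance under $\mathbb P(\cdot\,|K)$. For a convex function $Y(u,\omega)$ and two points $u_0,u_1$, put
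$$\Delta_Y=\tfrac12Y(u_0,\cdot)+\tfrac12Y(u_1,\cdot)-Y\big(\tfrac{u_0+u_1}2,\cdot\big)\ge0 .$$

**Lemma 8** *Let $K\subset\Omega$ be a convex Borel set with $\mathbb P(K)>0$. Let $Y$ be convex on $[u_0,u_1]\times K$, and bounded and Borel in $\omega$. Suppose that $\operatorname{osc}_K(Y(u_i,\cdot)-a)\le\delta$ for $i=0,1$, where $a$ is an affine Borel function on $K$ and $\delta>0$. Then*
$$\operatorname{Var}_K\big(Y(u_1,\cdot)-Y(u_0,\cdot)\big)\le8e\,\delta\,\mathbb E_K\Delta_Y .$$

*Proof* Choose constants $\kappa_i$ such that $\varphi_i=(Y(u_i,\cdot)-a-\kappa_i)/\delta$ takes values in $[0,1]$. Put $\bar\varphi=(\varphi_0+\varphi_1)/2$ and
$$\varphi=\max\Big\{0,\ \frac1\delta\Big(Y\big(\tfrac{u_0+u_1}2,\cdot\big)-a-\tfrac{\kappa_0+\kappa_1}2\Big)\Big\}.$$
Joint convexity gives $\varphi(\frac{\omega+\omega'}2)\le\frac12\varphi_0(\omega)+\frac12\varphi_1(\omega')$ on $K$. Moreover $0\le\varphi\le\bar\varphi$ and $\bar\varphi-\varphi\le\Delta_Y/\delta$. Let $Z_i=\mathbb E_Ke^{-\varphi_i}$. Theorem 2, applied to the exponentials extended by zero outside $K$, yields
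$$\sqrt{Z_0Z_1}\le\mathbb E_Ke^{-\varphi}\le\mathbb E_Ke^{-\bar\varphi}+\mathbb E_K\Delta_Y/\delta .$$
With $\alpha=(Z_1/Z_0)^{1/4}$, it follows that
$$\mathbb E_K\big(\alpha e^{-\varphi_0/2}-\alpha^{-1}e^{-\varphi_1/2}\big)^2=2\sqrt{Z_0Z_1}-2\mathbb E_Ke^{-\bar\varphi}\le2\,\mathbb E_K\Delta_Y/\delta .$$
The integrand on the left equals
$$4e^{-\bar\varphi}\sinh^2\Big(\frac{\varphi_1-\varphi_0}4+\log\alpha\Big)\ge\frac1{4e}(\varphi_1-\varphi_0+4\log\alpha)^2 .$$
Hence $\operatorname{Var}_K(\varphi_1-\varphi_0)\le8e\,\mathbb E_K\Delta_Y/\delta$. Multiplying by $\delta^2$ gives the result. □

For $u_0,u_1\in\mathcal U_r$ we have $\mathbb E\Delta_F\le r$ and $|J(u_0)-J(u_1)|\le r$. The lemma with $K=\Omega$, $Y=F$ and $a=0$ therefore gives
$$\sigma(u_0,u_1)^2\le8e\Lambda r+r^2.\tag{5}$$

### 4.2 Flat Sets of Decisions

We now improve (5) on sets of decisions whose costs are nearly piecewise affine on a common partition.

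**Definition 9** A set $\mathcal V\subset\mathcal U$ is *$(\delta,n)$-flat* if its $\rho$-diameter is at most $\delta$, and $\Omega$ has a partition into at most $n$ convex Borel cells $K$, each equipped with

- a convex function $Y_K$ on $\operatorname{co}(\mathcal V)\times K$, bounded and Borel in $\omega$,
- an affine Borel function $a_K$ on $K$,
- a convex function $\psi_K:\mathbb R\to\mathbb R$ with all slopes in $[\frac12,1]$,

such that

1. $F\le\psi_K\circ Y_K$ on $\operatorname{co}(\mathcal V)\times K$, with equality on $\mathcal V\times K$;
2. $\operatorname{osc}_K(Y_K(u,\cdot)-a_K)\le\delta$ for all $u\in\mathcal V$.

We denote by $n(\delta)$ the least positive integer $n$ such that $\mathcal U$ is covered by at most $e^n$ sets that are $(\delta,n)$-flat. We denote by $H(\delta)$ the logarithm of the least number of sets of $\rho$-diameter at most $\delta$ that cover $\mathcal U$. Both may be infinite.

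The basic case is $Y_K=F$ with $\psi_K$ the identity. The extra freedom serves only to handle the function $\psi$ in (3). Subsets of flat sets are flat, and $H(\delta)\le n(\delta)$.

**Lemma 10** *If $\mathcal V\subset\mathcal U_r$ is $(\delta,n)$-flat, there is a map $\Pi:\mathcal V\to\mathbb R^n$ such that*
$$\tfrac12|\Pi u_0-\Pi u_1|\le\sigma(u_0,u_1)\le|\Pi u_0-\Pi u_1|+7\sqrt{\delta r}\qquad\text{for all }u_0,u_1\in\mathcal V.$$

*Proof* Discard the cells of probability zero, and let $\Pi u$ have the coordinates $\sqrt{\mathbb P(K)}\,\mathbb E_KY_K(u,\cdot)$. Put $X_K=Y_K(u_1,\cdot)-Y_K(u_0,\cdot)$ and
$$\Theta^2=\sum_K\mathbb P(K)\,\mathbb E_KX_K^2=|\Pi u_0-\Pi u_1|^2+\sum_K\mathbb P(K)\operatorname{Var}_KX_K .$$
The bounds on the slopes of $\psi_K$ give $\Theta/2\le\sigma(u_0,u_1)\le\Theta$. On $K$, property 1 and the convexity of $\psi_K$ give
$$\Delta_F\ge\psi_K\Big(\tfrac12Y_K(u_0,\cdot)+\tfrac12Y_K(u_1,\cdot)\Big)-\psi_K\Big(Y_K\big(\tfrac{u_0+u_1}2,\cdot\big)\Big)\ge\tfrac12\Delta_{Y_K}.$$
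By Lemma 8,
$$\sum_K\mathbb P(K)\operatorname{Var}_KX_K\le16e\,\delta\,\mathbb E\Delta_F\le49\,\delta r.\qquad\square$$

From now on, put
$$\delta_j=2^{1-j}\Lambda,\qquad n_j=n(\delta_j),\qquad S_k=\sum_{j=1}^k\sqrt{\delta_jn_j},\qquad S_0=0.$$

**Proposition 11** *Let $0<r\le2\delta_0$ and $S_k<\infty$. There are nested partitions $\mathcal A_0=\{\mathcal U_r\},\mathcal A_1,\dots,\mathcal A_k$ of $\mathcal U_r$ such that*
$$\log|\mathcal A_j|\le5(n_1+\dots+n_j),$$
*and each member of $\mathcal A_j$ has $\rho$-diameter at most $\delta_j$ and $\sigma$-diameter at most $\sigma_j:=14\sqrt{\delta_jr}$.*

*Proof* For $j=0$ this follows from (H) and (5). Given $\mathcal A_{j-1}$, split each of its members into at most $e^{n_j}$ sets that are $(\delta_j,n_j)$-flat. Let $\mathcal V$ be one of them. By Lemma 10, $\Pi(\mathcal V)$ has diameter at most $2\sigma_{j-1}=2\sqrt2\,\sigma_j$. It is therefore covered by at most $(1+16\sqrt2)^{n_j}\le e^{4n_j}$ balls of radius $\sigma_j/4$. Partition $\mathcal V$ accordingly. By Lemma 10 again, each piece has $\sigma$-diameter at most $\sigma_j/2+7\sqrt{\delta_jr}=\sigma_j$. □

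The bound on the number of pieces does not depend on $r$, while their $\sigma$-diameters scale like $\sqrt r$. This is what produces the rate $1/M$.

### 4.3 The Error Bound

**Theorem 12** *Assume (H). Let $k\ge0$ be an integer, $\lambda\ge1$ and $\eta\ge0$. Let $R$ be one of the following numbers:*

*(a) $R=a+\delta_kH(a)/M$, for any $a>0$;*

*(b) $R=(H_0^2\delta_k/M^2)^{1/3}$, where $H_0>0$ is such that $H(s)\le H_0/s$ for all $s>0$.*

*Then, with probability at least $1-e^{-\lambda}$,*
$$\max\{\mathcal E_M(\eta),\mathcal B_M\}\le C_0\Big(\frac{S_k^2+\Lambda\lambda}M+R\Big)+3\eta,\tag{6}$$
*where $C_0$ is an absolute constant.*

*Proof* Let $r$ be the right-hand side of (6), which we may assume finite, and put $Z=J-J_M$. We claim that, with the stated probability,
$$\sup_{u\in\mathcal U_r}|Z(u)-Z(u^*)|\le r/2.\tag{7}$$
We always have $|Z(u)-Z(v)|\le\rho(u,v)\le\delta_0$, so in proving (7) we may assume $r\le2\delta_0$. In case (b) we set $a=(H_0\delta_k^2/M)^{1/3}$, for which
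$$\frac{\delta_kH_0}{aM}=\sqrt{\frac{H_0a}M}=\frac{a^2}{\delta_k}=R.\tag{8}$$
In both cases, $\delta_kH(a)/M\le R$.

*Step 1: chaining along the partitions.* Take the partitions of Proposition 11. Refine $\mathcal A_k$ to a partition $\mathcal A_{k+1}$ whose members have $\rho$-diameter at most $a$, with $\log|\mathcal A_{k+1}|\le\log|\mathcal A_k|+H(a)$. Choose a point in each member of each partition, taking $u^*$ for $\mathcal A_0$. Let $\pi_ju$ be the point chosen in the member of $\mathcal A_j$ that contains $u$.

For $1\le j\le k+1$, the pair $(\pi_ju,\pi_{j-1}u)$ takes at most $|\mathcal A_j|$ values, and its two points lie in one member of $\mathcal A_{j-1}$. Apply Bernstein's inequality to each pair, with $x_j=\log|\mathcal A_j|+j+2+\lambda$. Outside an event of probability at most $\sum_{j\ge1}2e^{-j-2-\lambda}\le e^{-\lambda}/2$, every $u\in\mathcal U_r$ satisfies
$$|Z(\pi_{k+1}u)-Z(u^*)|\le\sum_{j=1}^{k+1}\Big(\sigma_{j-1}\sqrt{\frac{2x_j}M}+\frac{\delta_{j-1}x_j}M\Big)\le20\,\Gamma\sqrt{\frac rM}+\frac{\Gamma^2}M,$$
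where $\Gamma=\sum_{j=1}^{k+1}\sqrt{\delta_{j-1}x_j}$. The square root is subadditive and $\sum_{j\ge i}\sqrt{\delta_{j-1}}\le C\sqrt{\delta_i}$, so
$$\Gamma\le C\big(S_k+\sqrt{\Lambda\lambda}+\sqrt{\delta_kH(a)}\big).$$
Since $20\Gamma\sqrt{r/M}\le r/4+400\Gamma^2/M$, we obtain
$$|Z(\pi_{k+1}u)-Z(u^*)|\le\frac r4+C\Big(\frac{S_k^2+\Lambda\lambda}M+R\Big).\tag{9}$$

*Step 2: the remainder.* In case (a), $|Z(u)-Z(\pi_{k+1}u)|\le a\le R$.

In case (b), put $a_i=2^{-i}a$ for $i\ge0$. Choose maps $\pi_i':\mathcal U\to\mathcal U$ with at most $e^{H_0/a_i}$ values and $\rho(u,\pi_i'u)\le a_i$. At level $0$ consider the pairs $(\pi_0'u,\pi_0'v)$ with $\rho(u,v)\le a$. At level $i\ge1$ consider the pairs $(\pi_i'u,\pi_{i-1}'u)$. Level $i$ has at most $e^{2H_0/a_i}$ pairs, each at $\rho$-distance at most $3a_i$.

Apply Hoeffding's inequality to these pairs, with $x=2H_0/a_i+i+2+\lambda$. The total failure probability is at most $\sum_{i\ge0}2e^{-i-2-\lambda}\le e^{-\lambda}/2$. Since $Z(\pi_i'u)\to Z(u)$, outside the failure event we have
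$$\sup_{\rho(u,v)\le a}|Z(u)-Z(v)|\le C\Big(\sqrt{\frac{H_0a}M}+a\sqrt{\frac\lambda M}\Big)\le C\Big(R+\frac{\Lambda\lambda}M\Big).$$
The last inequality uses (8) and $a\sqrt{\lambda/M}\le a^2/\delta_k+\delta_k\lambda/M$. In both cases, (9) now gives (7) if $C_0$ is large enough.

*Step 3: localization.* Assume (7). If $u\notin\mathcal U_r$, there is $s\in(0,1)$ such that $u_s=u^*+s(u-u^*)$ has $J(u_s)=V+r$. Then $J_M(u_s)-J_M(u^*)\ge r/2$. By convexity,
$$J_M(u)-J_M(u^*)\ge r/2>\eta .$$
Thus every $\eta$-solution of $(P_M)$ lies in $\mathcal U_r$. For $u\in\mathcal U_r$, (7) gives $J_M(u)\ge J_M(u^*)-r/2$. Together, these estimates also show that $\mathcal B_M\le r/2$. □

In finite dimension we obtain a fast rate with no condition number.

**Corollary 13** *Assume (H). Suppose that $\mathcal U\subset\mathbb R^n$ has diameter at most $D_0$ and that $F$ is $L$-Lipschitz in $u$. Then*
$$\mathbb E\,\mathcal E_M\le\frac{C\Lambda n}M\log\Big(e+\frac{LD_0M}{\Lambda n}\Big).$$

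*Proof* We have $H(a)\le n\log(1+8LD_0/a)$. Use Theorem 12(a) with $k=0$ and $a=\Lambda n/M$, and integrate the tail bound in $\lambda$. □

**Remark 14** Log-concavity was used only in Lemma 8. Suppose that $\vartheta^{-1}\mathbb P_0\le\mathbb P\le\vartheta\,\mathbb P_0$ with $\mathbb P_0$ log-concave. Since $\Delta_Y\ge0$ and $\mathbb P(K)\operatorname{Var}_KX=\min_s\int_K(X-s)^2d\mathbb P$, the lemma holds for $\mathbb P$ with the constant $8e\vartheta^2$. Theorem 12 then holds with $C_0$ depending on $\vartheta$. This includes every density on a convex body that is bounded above and away from zero.

## 5 Convergence Rates

We return to the control problem. By Lemma 6, (H) holds under (A.3), so it remains to estimate $H(\delta)$ and $n(\delta)$.

### 5.1 General Convex Costs

The curves $x_u$ are uniformly Lipschitz and start at $x_0$. By (4) and the covering estimate of Section 2,
$$H(s)\le H_0/s\qquad\text{for all }s>0,\tag{10}$$
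where $H_0$ depends only on $L_f$ and the deterministic system.

**Theorem 15** *Under (A.1)–(A.3),*
$$\mathbb E\,\mathcal E_M\le CM^{-2/3},\qquad 0\le V-\mathbb EV_M\le CM^{-2/3},$$
*where $C$ depends only on $M_f$, $L_f$ and the deterministic system. Moreover, $\sqrt M(V_M-V)$ converges in law to a centered Gaussian variable with variance $\operatorname{Var}F(u^*,\cdot)$.*

*Proof* Use Theorem 12(b) with $k=0$ and $\Lambda=2M_f$, and integrate the tail bound. For the last assertion write $V_M-V=(J_M(u^*)-V)-\mathcal B_M$. The central limit theorem applies to the first term, and $\sqrt M\,\mathbb E\mathcal B_M\to0$. □

**Remark 16** Some systems with uncertain matrices also have a jointly convex cost. Consider the positive system $\dot y=(A(\omega)+\operatorname{diag}u)y$ with a fixed $y(0)\ge0$. Let $A_{ii}=\omega_{ii}$ and $A_{ij}=e^{\omega_{ij}}$ for $i\ne j$, where $\omega$ is log-concave with compact support. Let $F=\max_t\langle c,y(t)\rangle$ with $c\ge0$. Convexity in $u$ for such systems is known [6].

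Iterate the variation of constants formula around the diagonal part. This expresses $y_i(t)$ as a series of integrals, with nonnegative weights, of exponentials of linear functions of $(u,\omega)$. Hence $F$ is jointly convex. With $v(t)=\int_0^tu$, the vector $e^{-\operatorname{diag}v}y$ solves a linear equation with matrix $e^{-\operatorname{diag}v}Ae^{\operatorname{diag}v}$. So $F$ is Lipschitz in $v$ for the uniform norm, which gives existence and (10). The conclusions of Theorem 15 therefore hold for this system.

### 5.2 Costs of Polyhedral Type

Assume (A.4). Put $z_{u,i}(t)=\langle c_i,x_u(t)\rangle+b_i$ and
$$Y(u,\omega)=\max_{i,t}\big(z_{u,i}(t)+w_i(t,\omega)\big),\qquad\kappa(u)=\max_{i,t}z_{u,i}(t),\qquad D=\operatorname{osc}_{\mathcal U}\kappa .$$
Then $Y$ is jointly convex, $F=\psi\circ Y$ and $|Y-\kappa|\le W$. Let $L_\psi>0$ be a Lipschitz constant of $\psi$ on $(-\infty,\sup Y]$. In the proofs we extend $\psi$ affinely beyond $\sup Y$ and divide it by $L_\psi$. Thus $\psi$ is $1$-Lipschitz and (H) holds with $\Lambda=2W$.

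Define
$$p=\frac1\beta\quad\text{if }0<\beta\le1,\qquad p=\frac{\beta+1}{2\beta}\quad\text{if }1<\beta\le2.$$
Note that $p<1$ exactly when $\beta>1$. The next lemma uses no regularity of the controlled trajectories beyond continuity.

**Lemma 17** *Let $0<\beta\le2$, $0<\varepsilon\le W$ and $\nu=Cq(W/\varepsilon)^p$, with a suitable absolute constant $C$. There is a finite family $\Phi$ of functions on $\Omega$, each a maximum of at most $\nu$ affine Borel functions, such that for every $u\in\mathcal U$ some $\varphi\in\Phi$ satisfies*
$$0\le Y(u,\cdot)-\kappa(u)-\varphi\le\varepsilon .$$
*Moreover, $\log|\Phi|\le\nu$ if $\beta\le1$, and $\log|\Phi|\le\nu\log(e+W/\varepsilon)$ if $\beta>1$.*

*Proof* Rescale so that $T=W=1$. It suffices to approximate within $\pm5\varepsilon$, because we can then subtract $5\varepsilon$ and replace $\varepsilon$ by $\varepsilon/10$. Since $Y-\kappa\ge-1$, replacing $z_{u,i}-\kappa(u)$ by its maximum with $-2$ does not change $Y-\kappa$. We treat each $i$ separately and take the maximum over $i$ at the end. This multiplies the number of affine functions and $\log|\Phi|$ by $q$.

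We are left with approximating
$$G=\max_{t\in[0,1]}(z(t)+v(t)),$$
where $z:[0,1]\to[-2,0]$ is continuous and $v=w_i(\cdot,\omega)$. Let $n=\lceil\varepsilon^{-1/\beta}\rceil$ and $t_k=k/n$.

Suppose that $\beta\le1$, and put $\tilde z(t)=\max_s(z(s)-|t-s|^\beta)$. Then $-2\le\tilde z\le0$ and $[\tilde z]_\beta\le1$. Since $[v]_\beta\le1$, we have $G=\max(\tilde z+v)$. Round $\tilde z(t_k)$ down to $\alpha_k\in\varepsilon\mathbb Z$. Then $G$ is within $3\varepsilon$ of $\max_k(\alpha_k+v(t_k))$. Consecutive $\alpha_k$ differ by at most $\varepsilon$, so at most $(2/\varepsilon+2)3^n$ sequences occur. This proves the first case.

Suppose that $\beta>1$. On $[t_k,t_{k+1}]$, the function $v$ is within $\varepsilon$ of its tangent at $t_k$. Hence $G$ is within $\varepsilon$ of
$$\max_k\big(v(t_k)+\chi_k(\dot v(t_k))\big),\qquad\text{where}\quad\chi_k(s)=\max_{t\in[t_k,t_{k+1}]}\big(z(t)+s(t-t_k)\big).$$
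Each $\chi_k$ is convex on $[-1,1]$, with slopes in $[0,1/n]$. Let $l=\lceil(n\varepsilon)^{-1/2}\rceil$. Cut $[-1,1]$ into $l$ equal parts, and cut again where the slope of $\chi_k$ crosses a multiple of $1/(nl)$. This gives at most $2l$ intervals of length at most $2/l$, inside each of which the slope varies by at most $1/(nl)$.

In each interval take an interior point and a line $s\mapsto z(t)+s(t-t_k)$ that is active there. This line lies below $\chi_k$, and on that interval it is within $2/(nl^2)\le2\varepsilon$ of $\chi_k$. Rounding its two coefficients to $\varepsilon\mathbb Z$ changes it by at most $2\varepsilon$ on $[-1,1]$.

Thus $G$ is within $5\varepsilon$ of a maximum of at most $2nl$ functions of the form $v(t_k)+\alpha+\alpha'\dot v(t_k)$. These are affine and Borel in $\omega$. There are at most $(C/\varepsilon^2)^{2nl}$ choices of the coefficients, and $nl\le n+\sqrt{n/\varepsilon}\le C\varepsilon^{-p}$. □

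**Proposition 18** *Let $0<\delta\le2W$ and let $\psi$ be $1$-Lipschitz. If $0<\beta\le1$ and the cost is polyhedral, then $n(\delta)\le Cq(W/\delta)^p$. If $\beta>1$, then*
$$n(\delta)\le Cq(W/\delta)^p\log(e+W/\delta)+\log(2+4D/\delta),$$
*and the last term can be omitted for polyhedral costs.*

*Proof* Any maximum $\varphi=\max_la_l$ of finitely many affine Borel functions defines a partition of $\Omega$. Its cell $K_l$ is the set where $l$ is the first maximizing index. It is given by affine inequalities, so it is convex and Borel.

Suppose that the cost is polyhedral. Apply Lemma 17 with $\varepsilon=\delta/2$ and group the controls according to $\varphi$. Each group has $\rho$-diameter at most $\delta$, and its members satisfy $\operatorname{osc}_{K_l}(F(u,\cdot)-a_l)\le\varepsilon$. Each group is therefore flat, with $Y_K=F$ and $\psi_K$ the identity.

For general $\psi$, take $\varepsilon=\delta/4$. Group the controls according to $\varphi$ and to the value of $\kappa(u)$ rounded down to $\varepsilon\mathbb Z$. There are at most $|\Phi|(2+D/\varepsilon)$ groups. Fix a group $\mathcal V$, and add its rounded value to $\varphi$ and to the $a_l$. Then
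$$\varphi\le Y(u,\cdot)\le\varphi+2\varepsilon\qquad\text{for }u\in\mathcal V.\tag{11}$$
In particular the $\rho$-diameter of $\mathcal V$ is at most $4\varepsilon=\delta$. By convexity, the upper bound in (11) extends to $\operatorname{co}(\mathcal V)$.

Let $\psi'$ be the right derivative, and let $j_0$ be the least positive integer with $2^{-j_0}\cdot2W\le\delta$. Partition $\mathbb R$ into the intervals
$$I_j=\{2^{-j-1}<\psi'\le2^{-j}\}\quad(0\le j<j_0),\qquad I_{j_0}=\{\psi'\le2^{-j_0}\}.$$
Split each $I_j$ into $I_j^\circ=I_j\cap(I_j-2\varepsilon)$ and a remaining interval of length at most $2\varepsilon$. Split each $K_l$ according to which of these intervals contains $a_l(\omega)$. This gives at most $2(j_0+1)\nu$ convex cells $K$, of three kinds.

If $a_l$ lies in a remaining interval, then (11) gives $\operatorname{osc}_KF(u,\cdot)\le4\varepsilon=\delta$ for $u\in\mathcal V$. If $a_l$ lies in $I_{j_0}^\circ$, then $Y(u,\cdot)$ lies in $I_{j_0}$, and $\operatorname{osc}_KF(u,\cdot)\le2^{-j_0}\cdot2W\le\delta$. In both cases take $Y_K=F$, $a_K=0$ and $\psi_K$ the identity.

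Finally, suppose that $a_l$ lies in $I_j^\circ$ with $j<j_0$. Let $\tilde\psi$ be the continuous function that equals $\psi$ on $I_j$, has slope $2^{-j-1}$ to its left, and has slope $2^{-j}$ to its right. It is convex. Take
$$Y_K=2^{-j}\max\{Y,a_l\},\qquad a_K=2^{-j}a_l,\qquad\psi_K(s)=\tilde\psi(2^js).$$
On $\operatorname{co}(\mathcal V)\times K$ we have $\max\{Y,a_l\}\in[a_l,a_l+2\varepsilon]\subset I_j$. Hence $\psi_K\circ Y_K=\psi(\max\{Y,a_l\})\ge F$, with equality on $\mathcal V\times K$ by (11). Property 2 of Definition 9 also follows from (11). □

We can now prove the main result.

**Theorem 19** *Assume (A.1), (A.2) and (A.4) with $1<\beta\le2$. Put $Q=q$ for polyhedral costs and $Q=q+\log(1+D/W)$ otherwise. For all $M\ge1$, $\lambda\ge1$ and $\eta\ge0$, with probability at least $1-e^{-\lambda}$,*
$$\max\{\mathcal E_M(\eta),\mathcal B_M\}\le C_\beta L_\psi W\,\frac{Q+\lambda}M+3\eta,$$
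*where $C_\beta$ depends only on $\beta$. In particular, every solution $\hat u$ of $(P_M)$ satisfies*
$$\mathbb E[J(\hat u)-V]\le\frac{C_\beta L_\psi WQ}M,\qquad\mathbb E\,\|F(\hat u,\cdot)-F(u^*,\cdot)\|_{L^2(\mathbb P)}^2\le\frac{C_\beta L_\psi^2W^2Q}M,$$
*and the bias satisfies $0\le V-\mathbb EV_M\le C_\beta L_\psi WQ/M$.*

*Proof* Normalize $L_\psi=1$, so that $\delta_j=2^{2-j}W$. Proposition 18 gives $n_j\le CQj2^{pj}$. Since $p<1$, for every $k$ we have
$$S_k\le C\sqrt{WQ}\sum_{j\ge1}\sqrt j\,2^{-(1-p)j/2}\le C_\beta\sqrt{WQ}.$$
Choose $k\ge1$ with $\delta_k\le W/M$, and use Theorem 12(a) with $a=\delta_k$. Since $H(\delta_k)\le n_k$, we have $R\le(W+S_k^2)/M$. This proves the tail bound. Integrating it gives the bounds on the suboptimality and the bias.

Finally, $J(\hat u)-V\le\rho(\hat u,u^*)\le2\Lambda$. Hence (5), with $r=J(\hat u)-V$, gives $\sigma(\hat u,u^*)^2\le CW(J(\hat u)-V)$. □

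For rougher disturbances the sum $S_k$ need not stay bounded, and we stop at an intermediate scale.

**Theorem 20** *Assume (A.1), (A.2) and (A.4) with a polyhedral cost. If $\beta=1$, then*
$$\mathbb E\max\{\mathcal E_M,\mathcal B_M\}\le CqW\,\frac{\log^2(eM)}M,$$
*with an absolute constant $C$. If $0\le\beta<1$, then*
$$\mathbb E\max\{\mathcal E_M,\mathcal B_M\}\le C(1+W)\,M^{-(2-\beta)/(3-2\beta)},$$
*where $C$ depends only on $\beta$, $q$, $\max_i|c_i|$ and the deterministic system.*

*Proof* If $\beta=1$, Proposition 18 gives $S_k^2\le CqWk^2$. Proceed as in Theorem 19, with $k=\lceil\log_2M\rceil+2$.

If $\beta<1$, use (10) with $L_f=\max_i|c_i|$, together with Theorem 12(b). For $\beta=0$ take $k=0$. For $0<\beta<1$ we have
$$\frac{S_k^2}M\le\frac{CW2^{k(1/\beta-1)}}M,\qquad R\le C(1+W)\,2^{-k/3}M^{-2/3}.$$
Take the least $k\ge0$ with $2^k\ge M^{\beta/(3-2\beta)}$. Both terms then have the asserted order. □

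Denote by $\varrho_\beta(M)$ the rate just obtained: $1/M$ for $\beta>1$, $\log^2(eM)/M$ for $\beta=1$, and $M^{-(2-\beta)/(3-2\beta)}$ for $\beta<1$.

**Corollary 21** *Assume (A.1) and (A.2), and let the cost be polyhedral. Suppose only that $W(\omega):=\max_i\|w_i(\cdot,\omega)\|_\beta$ is finite almost surely, for some $\beta\in[0,2]$. Then*
$$\mathbb E\,\mathcal E_M\le C\varrho_\beta(M)\log(eM),$$
*with $C$ independent of $M$.*

*Proof* By Borell's lemma, $W(\cdot)$ has an exponential tail. Since $|F(u,\omega)-\kappa(u)|\le W(\omega)$, the cost $J$ is finite, and it has a minimizer as in Lemma 6.

Choose $W_M=C\log(eM)$ so that the closed convex set $\Omega'=\{\omega\in\Omega:W(\omega)\le W_M\}$ has probability at least $1-M^{-6}/2$. Let $J'$ be the mean cost under the log-concave law $\mathbb P'=\mathbb P(\cdot\,|\Omega')$. By the Cauchy–Schwarz inequality,
$$\sup_u|J(u)-J'(u)|\le\int_{\Omega\setminus\Omega'}W(\omega)\,d\mathbb P+W_M\,\mathbb P(\Omega\setminus\Omega')\le CM^{-3}.$$
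Conditionally on all the scenarios lying in $\Omega'$, they are independent with law $\mathbb P'$. Theorems 19 and 20 then bound the conditional mean of $\mathcal E_M$ by $C(1+W_M)\varrho_\beta(M)+CM^{-3}$.

The complementary event has probability at most $M^{-5}$. We always have
$$\mathcal E_M\le2\sup|J-J_M|\le2\,\mathbb EW(\omega)+\frac2M\sum_iW(\omega_i).$$
So that event contributes at most $CM^{-5/2}$, again by Cauchy–Schwarz. □

For example, a Gaussian response with paths in $C^\beta$ for some $\beta>1$ gives the rate $(\log M)/M$. Under white noise forcing the response lies in $C^\beta$ for every $\beta<1/2$, and the rate is $O(M^{-\gamma})$ for every $\gamma<3/4$.

**Remark 22** For polyhedral costs, Theorem 19 uses only that the continuous functions $z_{u,i}$ depend affinely on $u$ in a convex set, and that a minimizer exists. Convex terminal or integral constraints on the control can therefore be added, as long as a minimizer exists.

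As another instance, let $\mathbb P$ be log-concave with compact support in $\mathbb R^d$. Let $\zeta:[0,1]\to\mathbb R^d$ be a $C^\beta$ curve with $\beta>1$, and let $\mu$ be any probability measure on $[0,1]$. Minimizing
$$\mathbb E\max_t\big(z(t)+\langle\zeta(t),\omega\rangle\big)\quad\text{over continuous }z\text{ with }\int z\,d\mu=0$$
is the dual of the quadratic transport problem from $\mathbb P$ to $\zeta_\#\mu$. With this normalization, the Brenier potential computed from $M$ samples of $\mathbb P$ thus has mean squared $L^2(\mathbb P)$ error $O(1/M)$, in every dimension and uniformly in $\mu$.

### 5.3 Discrete Time Approximation

**Theorem 23** *Assume (A.1), (A.2) and (A.5). Every solution $\hat u^h$ of $(P_M^h)$ satisfies*
$$\mathbb E[J(\hat u^h)-V]\le C\Big(\frac1M+h\Big),$$
*with $C$ independent of $M$ and $h$.*

*Proof* By Lemma 7, Theorem 19 applies with $\beta=2$ and $\eta=Ch$. □

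Under these assumptions, the scheme of [1] reaches accuracy $\varepsilon$ with $O(1/\varepsilon)$ scenarios and $O(1/\varepsilon)$ time steps.

## 6 Lower Bounds

A *rule* is any measurable map from $(\omega_1,\dots,\omega_M)$ to a control $\hat u\in\mathcal U$. It may use the dynamics and the cost, but it does not know which law of a given family is the true one. Its *risk* is the maximum of $\mathbb E[J(\hat u)-V]$ over that family. Throughout this section $T=1$, $d=m=1$, $U=[-1,1]$ and the initial state is $0$. The families depend on $M$, while the constants in our assumptions stay bounded.

The first result shows that the rate $1/M$ is optimal, and that neither log-concavity nor additivity can be dropped.

**Theorem 24** *There is an absolute constant $c>0$ with the following property. For every $M$, and in each case below, there are two laws on $[-1,1]$ for which every rule has at least the stated risk.*

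*(a) For $\dot y=u+\omega$, $f=|y|$ and log-concave laws, the risk is at least $c/M$.*

*(b) For $\dot y=u+\omega$, $f=|y|$ and laws carried by $\{-1,1\}$, the risk is at least $c/\sqrt M$.*

*(c) For $\dot y=1+\omega u$, $f=y$ and log-concave laws, the risk is at least $c/\sqrt M$.*

*Proof* Let $\theta=1/(4\sqrt M)$ and $\tau=\pm1$. Let $\mathbb P_\tau$ have density $1+\tau\theta\omega$ with respect to the uniform law, taken on $[-1,1]$ in (a) and (c) and on $\{-1,1\}$ in (b). The squared Hellinger distance between the two laws is at most $2\theta^2\le1/(4M)$. Write $s=\int_0^1u$.

In (a) and (b), $F(u,\omega)\ge|s+\omega|$, with equality for constant controls. In (a),
$$\mathbb E_\tau|s+\omega|=\frac{1+s^2}2+\tau\theta\Big(\frac s2-\frac{s^3}6\Big).$$
This is at least $1/2$ if $\tau s\ge0$, and at most $1/2-\theta^2/10$ at $s=-\tau\theta/2$. In (b), $\mathbb E_\tau|s+\omega|=1+\tau\theta s$. In (c) the state is nondecreasing, so $J(u)=1+\tau\theta s/3$.

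Thus $\tau s\ge0$ forces a suboptimality of at least $\theta^2/10$, $\theta$ and $\theta/3$, respectively. Given a rule, set $\hat\tau=1$ if $\int\hat u<0$ and $\hat\tau=-1$ otherwise. By Theorem 4 with $n=1$, the event $\tau\int\hat u\ge0$ has probability at least $1/4$ under one of the two laws. □

In case (a), $w(t,\omega)=t\omega$, so (A.4) holds with $W=1$ for every $\beta$. The next result shows that the remaining exponents are optimal too. Its second part shows that a smooth response does not give the rate $1/M$ for general convex costs.

**Theorem 25** *Consider $\dot x_u=u$ and $y_u=x_u+w$.*

*(a) Let $0\le\beta<1$. For all large $M$, there are a polyhedral cost, a response $w$ and a finite family of laws satisfying (A.2) and (A.4), with $q=3$, $|c_i|\le1$ and $W=1$, for which every rule has risk at least $cM^{-(2-\beta)/(3-2\beta)}/\log M$.*

*(b) Let $w=0$. For all large $M$, there are a cost that is $1$-Lipschitz in $t$ and a finite family of laws satisfying (A.2) and (A.3), with $M_f=2$ and $L_f=1$, for which every rule has risk at least $cM^{-2/3}/\log M$.*

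*Proof* In (b), set $\beta=0$. Put
$$n=\lceil(120M)^{1/(3-2\beta)}\rceil,\qquad L=\log n,\qquad\theta=n^{\beta-1},\qquad b=\frac{n^{-\beta}}{8L}.$$
For large $M$ we have $L\ge2$ and $1/n\le\theta\le1/2$.

*Step 1: the laws.* We shift only the tails of a two-sided exponential law. Define the log-concave densities
$$p_{+1}(s)=Z^{-1}\exp\big(-\max\{|s|,\,2|s-\theta|-L\}\big)\,\mathbf 1_{\{|s-\theta|\le3L\}},\qquad p_{-1}(s)=p_{+1}(-s).$$
For $|s|\le L-1$, both equal $e^{-|s|}/Z$. Hence $1\le Z\le2$, and both densities are at most $e^{-|s|}$ everywhere. On their common support, their logarithms differ by at most $4\theta$. The symmetric difference of the supports has length $4\theta$, and there the densities are at most $2n^{-3}$. Therefore
$$\int(\sqrt{p_{+1}}-\sqrt{p_{-1}})^2\le\frac{8e\theta^2}n+\frac{8\theta}{n^3}\le\frac{30\theta^2}n\le\frac1{4M}.$$
For $\tau\in\{-1,1\}^n$, let $\mathbb P_\tau$ have density $\prod_kp_{\tau_k}(\omega^k)$ on $\Omega=[-4L,4L]^n$. These laws are log-concave and satisfy the hypothesis of Theorem 4.

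*Step 2: the cost of a wrong sign.* For $\xi\in\mathbb R^n$ let
$$G(\xi,\omega)=\max\big\{L+1,\ \max_k|\xi_k+\omega^k|\big\}.$$
We claim that
$$\mathbb E_\tau G(\xi,\cdot)-\mathbb E_\tau G(-\theta\tau,\cdot)\ge\frac{c\,\theta^2}n\,\#\{k:\tau_k\xi_k\ge0\}.\tag{12}$$
Put $\zeta_k=\omega^k-\theta\tau_k$ and $z_k=\xi_k+\theta\tau_k$. Call $k$ *active* if $e_k:=|\zeta_k|-L-1>0$. On $L+1<|s|\le3L$, the density of $\zeta_k$ is $e^{L-2|s|}/Z$. So each index is active with probability at most $1/n$. Given the active set and the corresponding $e_k$, the signs $s_k$ of the active $\zeta_k$ are independent and uniform. Moreover,
$$G(\xi,\omega)-G(-\theta\tau,\omega)\ge\max_{k\text{ active}}(e_k+s_kz_k)_+-\max_{k\text{ active}}e_k,$$
where an empty maximum is $0$.

By Jensen's inequality, the mean of the right-hand side over the signs is nonnegative. If $k$ is the only active index, this mean equals $\frac12(|z_k|-e_k)_+$. Suppose that $\tau_k\xi_k\ge0$, so that $|z_k|\ge\theta$. The event that $k$ is the only active index and $e_k\le\theta/2$ has probability at least $c\theta/n$. On it, the conditional mean is at least $\theta/4$. These events are disjoint, which proves (12).

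*Step 3: the control problems.* Let $t_k=k/n$ and $\xi_k(u)=x_u(t_k)/b$, for $1\le k\le n$.

In (a), let $w(\cdot,\omega)$ be piecewise affine on the grid, with $w(0,\omega)=0$ and $w(t_k,\omega)=b\omega^k$. Then $|w|\le n^{-\beta}/2$ and $|\dot w|\le n^{1-\beta}$, so $\|w\|_\beta\le1$. Take $f(y)=\max\{y,-y,b(L+1)\}$. In (b), take
$$f(t,y,\omega)=\max\Big\{b(L+1),\ \max_k\big(|y+b\omega^k|-|t-t_k|\big)\Big\}.$$

In both cases $F(u,\omega)\ge b\,G(\xi(u),\omega)$. In (a), equality holds when $x_u$ is piecewise affine on the grid. In (b) it always holds, because $x_u$ is $1$-Lipschitz. Since $2b\theta n\le1$, the piecewise affine trajectory with $\xi(u)=-\theta\tau$ is admissible. By (12), under $\mathbb P_\tau$ every control satisfies
$$J(u)-V\ge\frac{c\,b\,\theta^2}n\,\#\{k:\tau_k\xi_k(u)\ge0\}.$$
Given a rule, set $\hat\tau_k=1$ if $\xi_k(\hat u)<0$ and $\hat\tau_k=-1$ otherwise. Theorem 4 shows that its risk is at least $c\,b\,\theta^2\ge c\,n^{\beta-2}/\log n$, which is the asserted bound. □
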